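# The Nonparanormal without Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a rank-based estimator of high dimensional nonparanormal graphical models that keeps the parametric rate when the observations are serially dependent. Each variable has an unknown monotone transformation and its own unknown dynamics, which may be nonlinear, nonstationary or of long memory. No mixing condition is imposed. If the dynamics come from a list of $e^H$ sufficiently regular candidates, the latent correlation matrix is estimated in max norm at the rate $\sqrt{\log d/n}+H/n$, and we prove a matching minimax lower bound. When $H=o(\sqrt{n\log d})$ and $\log d=o(n)$, the estimator agrees to first order with an oracle that observes $n$ independent Gaussian vectors. In the same model, Kendall's tau can converge at an arbitrarily slow polynomial rate.

## 1. Introduction

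An undirected graph records the conditional independence relations among the coordinates of a random vector. For a Gaussian vector its edges are the nonzero off-diagonal entries of the precision matrix. From $n$ independent observations in dimension $d>n$, a sparse graph can be estimated by the graphical lasso (Friedman et al., 2008), the graphical Dantzig selector (Yuan, 2010) or CLIME (Cai et al., 2011).

The nonparanormal of Liu et al. (2009) requires normality only after an unknown increasing transformation of each coordinate. Liu et al. (2012) and Xue & Zou (2012) show that Spearman's rho and Kendall's tau estimate the latent correlation matrix with max-norm error $O(\sqrt{\log d/n})$. The resulting plug-in method, the nonparanormal SKEPTIC, therefore inherits the Gaussian rates. Mitra & Zhang (2014) and Barber & Kolar (2018) add spectral norm bounds. The sharpest entrywise result we know is due to Zhao (2026): the normal-score correlation matrix is within $O((\log d+\log\log n)/n)$ of the latent sample correlation matrix.

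All of these results assume independent observations, although a standard application, considered by Liu et al. (2012), is to time series. Concentration bounds for Kendall's tau extend to mixing sequences (Han, 2018), and Ning & Liu (2013) study matrix-valued nonparanormal data with Kronecker correlation. Without unknown transformations, Chen et al. (2013), Shu & Nan (2019) and Zhai et al. (2026) analyze the sample covariance under dependence, with guarantees that require the dependence to decay. Chen & Fan (2006) estimate a copula from the residuals of parametric models fitted on the observed scale. If the dynamics act on a latent scale, such residuals are not available. Nor can the empirical distribution function be relied on to find that scale, since under strong dependence it may converge slowly or to a random limit.

In this paper we remove the independence assumption from the main theorem of Liu et al. (2012). For each variable we select a model for the dynamics together with a latent path having the observed ranks. The criterion is the log-likelihood of the path plus the sum of the logarithms of its spacings. The correlation matrix of the fitted innovations is then passed to a Gaussian graph estimator.

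We prove that this matrix differs from the sample correlation matrix of the true innovations only by a second-order term. Thus the parametric rate, and even the efficient variance for independent data, survive without any decay of correlations. The price of not knowing the dynamics is their description length divided by $n$, and we show that this price is unavoidable.

## 2. Background

We write $|v|$ for the Euclidean norm. For a matrix, $\|A\|$ is the spectral norm, $\|A\|_1$ the largest absolute column sum, and $\|A\|_{\max}$ the largest absolute entry. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $n\ge3$ and $d\ge2$.

### 2.1. The Nonparanormal with Serial Dependence

A *filter* $\theta$ is a $C^1$ map $\Psi_\theta:\mathbb R^n\to\mathbb R^n$ whose $t$-th coordinate $\Psi_{\theta,t}(z)$ depends only on $z_1,\dots,z_t$ and, as a function of $z_t$, maps onto $\mathbb R$ with positive derivative. Put

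$$p_{\theta,t}=\varphi(\Psi_{\theta,t})\,\partial_t\Psi_{\theta,t},\qquad p_\theta=\prod_{t=1}^n p_{\theta,t}.$$

Then $p_\theta$ is the density of the law $P_\theta$ that $\Psi_\theta$ carries to $N(0,I_n)$. In other words, $\Psi_\theta$ is the Rosenblatt (1952) transform of $P_\theta$ on the normal scale.

We observe one $n\times d$ matrix $X$, and make the following assumption. There are strictly increasing functions $f_j$ and filters $\theta_j$ such that, with

$$Z_j=(f_j(X_{1j}),\dots,f_j(X_{nj}))^T,\qquad W_j=\Psi_{\theta_j}(Z_j),\tag{2.1}$$

the rows of $W=(W_1,\dots,W_d)$ are independent $N(0,\Sigma^0)$. Here $\Sigma^0$ is a positive definite correlation matrix. The $f_j$, the $\theta_j$ and $\Sigma^0$ are all unknown. We call $W$ the *innovations* and write $Z=(Z_1,\dots,Z_d)$.

Given the earlier rows, $X_{tj}$ is a strictly increasing function of $W_{tj}$. Hence $\Omega^0=(\Sigma^0)^{-1}$ has $\Omega^0_{jk}=0$ exactly when $X_{tj}$ and $X_{tk}$ are independent given the past and the rest of row $t$. Identity filters give the model of Liu et al. (2012). Coupling univariate dynamics through a constant innovation correlation follows Bollerslev (1990) and Chen & Fan (2006).

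**Definition 2.1.** Let $\kappa,B\ge1$. A filter is *$(\kappa,B)$-regular* if each $\log p_{\theta,t}$ is $C^2$ and, on $[-2B,2B]^n$,

$$\|D\Psi_\theta\|^2\le\kappa,\qquad \|\nabla^2\log p_\theta\|\le\kappa,\qquad \max_t|\partial_t^2\log p_{\theta,t}|\le\kappa .$$

The basic example is $P_\theta=N(0,\Gamma)$, with $\Psi_\theta(z)=L^{-1}z$ for the Cholesky factor $L$ of $\Gamma$. This *Gaussian filter* is regular for every $B$ as soon as $\|\Gamma^{-1}\|\le\kappa$. The largest eigenvalue of $\Gamma$ is unrestricted.

### 2.2. The SKEPTIC under Long Memory

If all variables share a Gaussian filter with $\operatorname{diag}(\Gamma)=\mathbf 1$, each row of $X$ has law $NPN_d(f,\Sigma^0)$. The SKEPTIC estimate $\widehat S^\tau_{jk}=\sin(\frac\pi2\widehat\tau_{jk})$ then has the right target, but it need not have the parametric rate.

**Proposition 2.1.** *Let $n$ be even, $\Sigma^0=I$ and $0<\alpha<1$. Let each $Z_j$ be fractional Gaussian noise, so that a sum of $k$ consecutive terms has variance $k^{1+\alpha}$. Then*

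$$\big(\mathbb E(\widehat S^\tau_{12})^2\big)^{1/2}\ge \pi^{-1}(2^{1-\alpha}-1)\,n^{\alpha-1}.$$

*Proof.* Let $x_t=n^{-1/2}$ for $t\le n/2$ and $x_t=-n^{-1/2}$ otherwise. Put $g=\Gamma x$, $\xi_j=x^TZ_j$ and $v=x^T\Gamma x=(2^{1-\alpha}-1)n^\alpha$. Gaussian regression gives

$$\mathbb E[\xi_j\operatorname{sign}(Z_{sj}-Z_{tj})]=\sqrt{2/\pi}\,(g_s-g_t)/\operatorname{sd}(Z_{sj}-Z_{tj}).$$

The standard deviation is at most 2, the columns are independent, and $x$ is a unit vector orthogonal to $\mathbf 1$. Therefore

$$\mathbb E[\widehat\tau_{12}\xi_1\xi_2]\ge\frac{|g-\bar g\mathbf 1|^2}{\pi(n-1)}\ge\frac{v^2}{\pi n}.$$

Now use Cauchy–Schwarz, $\mathbb E(\xi_1\xi_2)^2=v^2$ and $|\widehat S^\tau_{12}|\ge|\widehat\tau_{12}|$. □

For $\alpha>1/2$ this is slower than $n^{-1/2}$, so a different estimator is needed.

## 3. The Filtered-Score Estimator

### 3.1. Main Idea

Fix $B\ge1$. For a permutation $r$ of $\{1,\dots,n\}$, let $\Delta_r$ be the convex set of $y\in(-B,B]^n$ with distinct coordinates and rank vector $r$. The spacings of $y$ are $h_i(y)=y_{(i)}-y_{(i-1)}$ for $1\le i\le n$, where $y_{(0)}=-B$. Define

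$$\Lambda_\theta(y)=e^n\,p_\theta(y)\prod_{i=1}^nh_i(y).$$

We use $\max_{\Delta_r}\Lambda_\theta$ as a substitute for the rank likelihood of Pettitt (1982) and Hoff (2007). The factor $e^n\prod_i h_i$ is the exponential of the entropy of independent exponential variables with means $h_i$, as in the maximum entropy volume formulas of Barvinok & Hartigan (2010).

Take a finite dictionary $\Theta$ of filters, with code lengths $\ell(\theta)$ satisfying $\sum_{\theta\in\Theta} e^{-\ell(\theta)}\le1$. For instance, $\ell\equiv\log|\Theta|$. With $R_j$ the rank vector of the $j$-th column of $X$, let

$$(\widehat\theta_j,\widehat y_j)\in\operatorname*{arg\,max}_{\theta\in\Theta,\ y\in\Delta_{R_j}}\big\{\log\Lambda_\theta(y)-2\ell(\theta)\big\},\tag{3.1}$$

with ties broken by a fixed rule. A maximizer exists because $\Lambda_\theta$ extends continuously by zero to the closure of $\Delta_r$. The *filtered scores* and their correlation matrix are

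$$\widehat W_j=\Psi_{\widehat\theta_j}(\widehat y_j),\qquad \widehat S_{jk}=\frac{\langle\widehat W_j,\widehat W_k\rangle}{|\widehat W_j|\,|\widehat W_k|}.\tag{3.2}$$

If $\widehat W_j=0$, its direction is taken to be a fixed unit vector.

### 3.2. Filtered Scores with Different Graph Estimators

The matrix $\widehat S$ depends only on ranks, has unit diagonal and is positive semidefinite. It can be used in the graphical lasso or the graphical Dantzig selector without projection. For CLIME, the estimate is

$$\widehat\Omega\in\operatorname*{arg\,min}_\Omega\sum_{j,k}|\Omega_{jk}|\quad\text{subject to}\quad\|\widehat S\Omega-I\|_{\max}\le\lambda.\tag{3.3}$$

### 3.3. Computational Complexity

For a Gaussian filter, the problem in $y$ is to minimize $\frac12y^T\Gamma^{-1}y-\sum_i\log h_i(y)$ over a simplex. This is a convex program, solvable in polynomial time by interior point methods. The proofs tolerate an additive error of 1 in (3.1). The total cost is $d|\Theta|$ such programs plus $O(nd^2)$ operations. For nonlinear filters, or dictionaries of superpolynomial size, our guarantees are statistical only.

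## 4. Theoretical Properties

Assume that $\theta_1,\dots,\theta_d$ and all members of $\Theta$ are $(\kappa,B)$-regular. The true filters need not belong to $\Theta$. Define

$$D(\theta,\theta')=\max\Big\{0,\ \log\int_{[-B,B]^n}\frac{p_\theta^2}{p_{\theta'}}\Big\},$$

$$H=\max_j\min_{\theta\in\Theta}\{\ell(\theta)+D(\theta_j,\theta)\},\qquad K=(n\kappa B^2\log^2n)^{1/3}.$$

The term $H$ accounts for the unknown dynamics, and $K$ for the unknown transformations. If $\Theta$ contains every $\theta_j$ and $\ell\equiv\log|\Theta|$, then $H=\log|\Theta|$.

### 4.1. Concentration Properties of the Estimated Correlation Matrix

We first show that the ranks of one path nearly determine its innovations. No identifiability of $f_j$ or $\theta_j$ is required.

**Theorem 4.1.** *Suppose $K\le n$. For every $j$ and $u\ge1$,*

$$\mathbb P\Big(|\widehat W_j-W_j|^2>C(H+K+u),\ \max_t|Z_{tj}|<B\Big)\le2e^{-u}.$$

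*Proof.* See Appendix A. □

Let $\widetilde S_{jk}=\langle W_j,W_k\rangle/(|W_j||W_k|)$. This is the estimate of an oracle that knows every transformation and every filter. Our main result compares $\widehat S$ with it.

**Theorem 4.2.** *For every $u\ge1$, with probability at least $1-Cd^2e^{-u}-\mathbb P(\|Z\|_{\max}\ge B)$,*

$$\|\widehat S-\widetilde S\|_{\max}\le C\,\frac{H+K+u}{n},\tag{4.1}$$

*and, for all $j,k$,*

$$|\widehat S_{jk}-\Sigma^0_{jk}|\le\big(1-(\Sigma^0_{jk})^2\big)\sqrt{\frac{2u}n}+C\,\frac{H+K+u}{n}.\tag{4.2}$$

*Proof.* To pass from columns to correlations we use the conditioning argument that Zhao (2026) gives for independent data. Put $T=H+K+u$. We may assume $T\le cn$ for a small $c$, since both bounds are otherwise trivial. By Theorem 4.1 and concentration of the Gaussian norm, outside an event of the permitted probability,

$$|\widehat W_j-W_j|^2\le CT,\qquad \big||W_j|-\sqrt n\big|\le C\sqrt u\qquad\text{for all }j.$$

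Let $w_j=W_j/|W_j|$ and $\varepsilon_j=\widehat W_j/|\widehat W_j|-w_j$. Then $|\varepsilon_j|\le2|\widehat W_j-W_j|/|W_j|\le C\sqrt{T/n}$, and

$$\widehat S_{jk}-\widetilde S_{jk}=\langle\varepsilon_j,w_k\rangle+\langle\varepsilon_k,w_j\rangle+\langle\varepsilon_j,\varepsilon_k\rangle .$$

Fix $j\ne k$ and write $\rho=\Sigma^0_{jk}$. The vector $\varepsilon_j$ is a function of $W_j$, while $W_k-\rho W_j\sim N(0,(1-\rho^2)I_n)$ is independent of $W_j$. So $|\langle\varepsilon_j,W_k-\rho W_j\rangle|\le\sqrt{2u}\,|\varepsilon_j|$ with probability at least $1-2e^{-u}$. Since $w_j$ and $w_j+\varepsilon_j$ are unit vectors, $\langle\varepsilon_j,w_j\rangle=-|\varepsilon_j|^2/2$. Hence

$$|\langle\varepsilon_j,w_k\rangle|\le\frac{|W_j||\varepsilon_j|^2/2+\sqrt{2u}\,|\varepsilon_j|}{|W_k|}\le\frac{CT}n .$$

A union bound over pairs gives (4.1).

For (4.2), write

$$\widetilde S_{jk}-\rho=\frac{U+\rho(|W_j|-|W_k|)^2/2}{|W_j||W_k|},\qquad U=\langle W_j,W_k\rangle-\frac\rho2\big(|W_j|^2+|W_k|^2\big).$$

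Diagonalizing shows that $U/(1-\rho^2)$ is a sum of $n$ independent copies of $(\xi^2-\xi'^2)/2$, with $\xi,\xi'$ independent standard normal. Each copy is symmetric and has log moment generating function $-\frac12\log(1-x^2)\le x^2/(2(1-x))$ for $0<x<1$. Bernstein's inequality gives $|U|\le(1-\rho^2)(\sqrt{2nu}+u)$ with probability at least $1-2e^{-u}$. The bounds on $|W_j|$ and $|W_k|$ then yield $|\widetilde S_{jk}-\rho|\le(1-\rho^2)\sqrt{2u/n}+Cu/n$. Combine this with (4.1). □

### 4.2. Graph Estimation

The next result extends Theorem 4.3 of Liu et al. (2012) to model (2.1).

**Theorem 4.3.** *Suppose $\mathbb P(\|Z\|_{\max}\ge B)\le1/(nd)$, and put*

$$\eta=\sqrt{\frac{6\log d+C}{n}}+C\,\frac{H+K+\log d}{n}.$$

*(i) With probability at least $1-1/d$, $\|\widehat S-\Sigma^0\|_{\max}\le\eta$. In particular, suppose*

$$H+K+\log d=O(\sqrt{n\log d}).\tag{4.3}$$

*Then every guarantee for the graphical lasso, the graphical Dantzig selector or CLIME that follows from a max-norm bound on the input holds at the same rate as for independent Gaussian data.*

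*(ii) Suppose $\|\Omega^0\|_1\le M$ and each column of $\Omega^0$ has at most $s$ nonzero entries. On the event in (i), the estimate (3.3) with $\lambda=M\eta$ satisfies*

$$\|\widehat\Omega-\Omega^0\|_{\max}\le2M^2\eta,\qquad\|\widehat\Omega-\Omega^0\|_1\le4sM^2\eta .$$

*Thresholding at $2M^2\eta$ recovers the graph if every nonzero $|\Omega^0_{jk}|$ exceeds $4M^2\eta$.*

*(iii) If $H+K=o(\sqrt n)$ and $\Sigma^0_{jk}=\rho$ is fixed, then $\sqrt n(\widehat S_{jk}-\rho)$ converges in law to $N(0,(1-\rho^2)^2)$.*

*Proof.* For (i), take $u=3\log d+C$ in (4.2).

For (ii), $\Omega^0$ is feasible and (3.3) separates by columns. So each column of $\widehat\Omega$ has $\ell_1$ norm at most that of the corresponding column of $\Omega^0$. The identity

$$\widehat\Omega-\Omega^0=\Omega^0(\widehat S\widehat\Omega-I)+\Omega^0(\Sigma^0-\widehat S)\widehat\Omega$$

gives the max-norm bound, and the thresholding claim follows. The same comparison of $\ell_1$ norms shows that a column's $\ell_1$ error off the true support is at most its $\ell_1$ error on the support. This gives the second bound.

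For (iii), apply (4.1) to columns $j,k$ alone with $u=n^{1/4}$, and use the central limit theorem for $U$. □

**Remark 4.1.** The variance in (iii) is the semiparametric efficiency bound for independent data (Klaassen & Wellner, 1997). If $d\to\infty$ and (4.3) holds with $o$ in place of $O$, then $\eta=(\sqrt6+o(1))\sqrt{\log d/n}$. At the same confidence level, the constant of Liu et al. (2012) for Kendall's tau is $2.45\pi$.

**Remark 4.2.** For Gaussian filters with $\Gamma_{tt}\le1$, the choice $B=2\sqrt{\log(nd)}$ meets the hypothesis of Theorem 4.3. Moreover $K=O(\sqrt{n\log d})$ whenever $\kappa=O(\sqrt n/\log^3n)$.

### 4.3. Minimax Optimality

The term $H/n$ cannot be removed, even when the transformations are known.

**Theorem 4.4.** *Let $1\le H_0\le n/\log n$ and $\log d\le n$. For a sufficiently small absolute $c$, put*

$$\rho=c\max\{\sqrt{\log d/n},\,H_0/n\},\qquad\Sigma^{(1)}=I,\qquad\Sigma^{(k)}=I+\rho(e_1e_k^T+e_ke_1^T)\quad(2\le k\le d).$$

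*There is a list of at most $e^{H_0}$ Gaussian filters, all with $\|\Gamma^{-1}\|\le2$ and $\Gamma_{tt}\le1$, for which the following holds. Even when every $f_j$ is the identity, any procedure for identifying $\Sigma^0$ among $\Sigma^{(1)},\dots,\Sigma^{(d)}$ errs with probability at least $1/4$ for some $\Sigma^{(k)}$ and some $\theta_1,\dots,\theta_d$ in the list.*

*Proof.* See Appendix B. □

The $\Sigma^{(k)}$ have distinct graphs, and both they and their inverses are $\rho$-separated in max norm. Together with Theorem 4.3 and Remark 4.2, this gives the following.

**Corollary 4.1.** *Let $H_0,n,d$ be as in Theorem 4.4. For the worst list of at most $e^{H_0}$ Gaussian filters with $\|\Gamma^{-1}\|\le2$ and $\Gamma_{tt}\le1$, the minimax rate for estimating $\Sigma^0$ in max norm is*

$$\sqrt{\frac{\log d}n}+\frac{H_0}n,$$

*and $\widehat S$ attains it. The parametric rate holds for all such lists if and only if $H_0=O(\sqrt{n\log d})$.*

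## 5. Examples

In each example the variables may follow different members of the class. We take $\ell\equiv\log|\Theta|$ and let $B$ be a sufficiently large multiple of $\sqrt{\log(nd)}$. Implied constants may depend on the class. We use the classical fact that a ball of $\beta$-Hölder functions on a unit interval has a sup-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-1/\beta})$.

### 5.1. Arbitrary Gaussian Dependence

Take any list of $\exp(O(\sqrt{n\log d}))$ covariance matrices with bounded diagonal and $\|\Gamma^{-1}\|=O(\sqrt n/\log^3n)$. Then (4.3) holds for $\log d\le n$. Neither stationarity nor ergodicity is needed. For instance, the list may contain the law of $\xi_t+(-1)^t\xi_0$, where the $\xi_t$ are independent standard normal.

### 5.2. Long Memory with Unknown Spectrum

Let $Z_j$ be a centered stationary Gaussian sequence with spectral density $|\nu|^{-\alpha}e^{g(|\nu|)}$ on $[-\pi,\pi]$. Here $0\le\alpha\le\alpha_0<1$, and $g$ lies in a Hölder ball of order $\beta\in(1/2,1]$. Both $\alpha$ and $g$ are unknown. The class includes the processes of Proposition 2.1. The density is bounded below, so $\kappa=O(1)$.

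Build $\Theta$ from an $\epsilon$-net for $g$ and a grid of mesh $n^{-2}$ for $\alpha$. Changing $g$ by $\epsilon$ changes $\Gamma$ by at most a factor $e^{\pm\epsilon}$ in the positive semidefinite order. Changing $\alpha$ by $n^{-2}$ changes each entry of $\Gamma$ by $O(n^{-2})$. Thus for some $\Gamma_*$ in the dictionary, all eigenvalues $\gamma_i$ of $\Gamma_*^{-1}\Gamma$ are $1+O(\epsilon+1/n)$. A Gaussian integral gives

$$D\le-\tfrac12\sum_i\log\big(1-(\gamma_i-1)^2\big)=O(n\epsilon^2+1).$$

With $\epsilon=n^{-\beta/(2\beta+1)}$ we get $H=O(n^{1/(2\beta+1)})=o(\sqrt n)$. One estimator therefore matches the oracle to first order over the whole class when $\log d=o(n)$, however close the fixed $\alpha_0$ is to 1.

### 5.3. Nonlinear Autoregression with Changing Volatility

Let $Z_{tj}=\mu_j(Z_{t-1,j})+e^{g_j(Z_{t-1,j})}W_{tj}$ with $Z_{0j}=0$. The unknown $C^2$ functions $\mu_j,g_j$ are uniformly bounded, together with their first two derivatives. Then $D\Psi$ is bidiagonal with entries $O(B)$, and the second derivatives of each $\log p_t$ are $O(B^2)$. Since $\nabla^2\log p$ is tridiagonal, $\kappa=O(B^2)$.

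A sup-norm $\epsilon$-net of the class on $[-B,B]$ has log-cardinality $O(B\epsilon^{-1/2})$. For the nearest net point $\theta$ and $|z_{t-1}|\le B$, the Gaussian transition densities satisfy $\int p_{\theta_j,t}^2/p_{\theta,t}\,dz_t=1+O(\epsilon^2)$. Integrating backwards in $t$ gives $D=O(n\epsilon^2)$. The choice $\epsilon=n^{-2/5}$ yields $H=O(Bn^{1/5})$. The estimator matches the oracle to first order when $\log d=o(n/\log^4n)$.

## 6. Conclusions

Filtered scores estimate a nonparanormal graph at the parametric rate from one dependent trajectory, with no mixing assumption. The worst-case cost of not knowing the dynamics is of exact order $H/n$.

Two limitations remain. Model (2.1) does not let the past of one variable enter the filter of another. Also, the remainder $K/n$ is not claimed to be optimal, and for independent data the remainder of Zhao (2026) is smaller.

## Appendix A. Proof of Theorem 4.1

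The main step is Lemma A.2. It says that two paths with the same ranks, each having large $\Lambda$ under its own filter, can rarely have very different innovations.

Put $m=\lceil K/\log n\rceil$ and $\delta=2B/m$. Since $\log n<K\le n$,

$$2\le m\le n,\qquad\delta\le B,\qquad m\log n\le2K,\qquad n\kappa\delta^2\le4K.\tag{A.1}$$

All filters below are regular, hence $\sqrt\kappa$-Lipschitz on $[-2B,2B]^n$. We use twice the elementary inequality

$$|x|^2\ge\tfrac12|x'|^2-|x-x'|^2.\tag{A.2}$$

For $\omega\in[0,\delta)$, let $\mathcal A_\omega$ be the set of nondecreasing vectors $a\in\mathbb R^n$ with entries in $(\omega+\delta\mathbb Z)\cap[-B-\delta/2,B+\delta/2]$. There are at most $m+2$ possible values, so $|\mathcal A_\omega|\le(n+1)^{m+2}$. If $a$ has distinct values $c_1<c_2<\cdots$ with multiplicities $n_1,n_2,\dots$, put

$$a\circ r=(a_{r_1},\dots,a_{r_n}),\qquad\lambda_\theta(a,r)=e^np_\theta(a\circ r)\prod_k(\delta/n_k)^{n_k}.$$

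**Lemma A.1.** *For all $\theta,\theta'$ and $a,a'\in\mathcal A_\omega$,*

$$\sum_r\sqrt{\lambda_\theta(a,r)\lambda_{\theta'}(a',r)}\,\exp\Big(\tfrac1{16}|\Psi_\theta(a\circ r)-\Psi_{\theta'}(a'\circ r)|^2\Big)\le e^{CK}.$$

*Proof.* We build two triangular maps and average them. This is the device of Knothe (1957), and the Gaussian gain in (A.5) is the one used by Maurey (1991).

*Step 1: the maps.* Partition $(0,n]$ into consecutive half-open intervals $I_k$ of lengths $n_k$. For $v\in(0,n]^n$ define $x=x(v)$ by $x_t=c_k$ when $v_t\in I_k$. Define $S_t(v)$ by letting $\Phi(S_t(v))$ increase linearly, as $v_t$ crosses $I_k$, between the two values

$$\Phi\big(\Psi_{\theta,t}(x_1,\dots,x_{t-1},c_k\mp\delta/2)\big).$$

Then $S_t$ depends only on $v_1,\dots,v_t$. It is piecewise $C^1$ in $v_t$, and it is increasing in $v_t$ because the $c_k$ are at least $\delta$ apart. Since $\partial_t\Psi_{\theta,t}\le\sqrt\kappa$,

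$$|S(v)-\Psi_\theta(x)|\le\sqrt{n\kappa}\,\delta/2.\tag{A.3}$$

For $v_t$ in the interior of $I_k$, Jensen's inequality and $|\partial_t^2\log p_{\theta,t}|\le\kappa$ give

$$\varphi(S_t)\,\partial_tS_t=\frac1{n_k}\int_{-\delta/2}^{\delta/2}p_{\theta,t}(x_1,\dots,x_{t-1},x_t+s)\,ds\ge\frac\delta{n_k}\,p_{\theta,t}(x)\,e^{-\kappa\delta^2/24}.\tag{A.4}$$

Construct $S'$ from $(\theta',a')$ in the same way.

*Step 2: their midpoint.* Write $q_S=\prod_t\varphi(S_t)\partial_tS_t$, and let $\bar S=(S+S')/2$. Each $\bar S_t$ is increasing in $v_t$, so $\int_0^n\varphi(\bar S_t)\partial_t\bar S_t\,dv_t\le1$. Integrating over $v_n,\dots,v_1$ in turn gives $\int q_{\bar S}\le1$. Also

$$\varphi(\bar S_t)=\sqrt{\varphi(S_t)\varphi(S'_t)}\,e^{(S_t-S'_t)^2/8},\qquad\partial_t\bar S_t\ge\sqrt{\partial_tS_t\,\partial_tS'_t}.$$

Consequently

$$\int_{(0,n]^n}\sqrt{q_Sq_{S'}}\;e^{|S-S'|^2/8}\,dv\le1.\tag{A.5}$$

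*Step 3: counting permutations.* The common refinement of the two partitions of $(0,n]$ has at most $2m+4$ intervals, with integer lengths $b_l$. Let $J(i)$ be the one containing $i$, and put $Q_r=\prod_tJ(r_t)$. Each box $Q_r$ has volume $\prod_lb_l^{b_l}$ and arises from exactly $\prod_lb_l!$ permutations. Distinct boxes are disjoint.

On $Q_r$ we have $x(v)=a\circ r$ and $x'(v)=a'\circ r$. By (A.2)–(A.4), the integrand of (A.5) on $Q_r$ is at least $e^{-n-n\kappa\delta^2/6}$ times the $r$-th summand in the lemma. The sum is therefore at most

$$e^{n\kappa\delta^2/6}\prod_l\frac{b_l!\,e^{b_l}}{b_l^{b_l}}\le e^{n\kappa\delta^2/6}(e\sqrt n)^{2m+4}\le e^{CK},$$

by Stirling's bound and (A.1). □

**Lemma A.2.** *For all $\theta,\theta'$,*

$$\sum_r\ \sup_{y,y'\in\Delta_r}\sqrt{\Lambda_\theta(y)\Lambda_{\theta'}(y')}\,\exp\Big(\tfrac1{32}|\Psi_\theta(y)-\Psi_{\theta'}(y')|^2\Big)\le e^{CK}.$$

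*Proof.* Fix $r$ and $y,y'\in\Delta_r$. Let $\omega$ be uniform on $[0,\delta)$, and round every coordinate to the nearest point of $\omega+\delta\mathbb Z$. Rounding is monotone, so the results are $a\circ r$ and $a'\circ r$ for some $a,a'\in\mathcal A_\omega$. We compare the three factors before and after rounding.

First, each rounding error has mean zero and size at most $\delta/2$. Taylor's theorem gives

$$\log p_\theta(y)\le\mathbb E_\omega\log p_\theta(a\circ r)+n\kappa\delta^2/8.$$

Second, consider the $n_k$ coordinates rounded to $c_k$. The $n_k-1$ spacings between them sum to at most $\delta$, and the spacing just below them is at most $2B=m\delta$. By the AM–GM inequality, the product of these $n_k$ spacings is at most

$$m\delta\Big(\frac\delta{n_k-1}\Big)^{n_k-1}\le emn\Big(\frac\delta{n_k}\Big)^{n_k},$$

where the power on the left is read as 1 if $n_k=1$. By (A.1), $\prod_ih_i(y)\le e^{CK}\prod_k(\delta/n_k)^{n_k}$. These first two bounds also hold for $(\theta',y')$.

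Third, (A.2) and the Lipschitz property give

$$\tfrac12|\Psi_\theta(y)-\Psi_{\theta'}(y')|^2\le|\Psi_\theta(a\circ r)-\Psi_{\theta'}(a'\circ r)|^2+n\kappa\delta^2 .$$

Let $F(a,a',r)$ be the summand in Lemma A.1. The three comparisons show that the expression under the supremum is at most $\exp(CK+\mathbb E_\omega\log F(a,a',r))$. By Jensen's inequality this is at most

$$e^{CK}\,\mathbb E_\omega\sum_{b,b'\in\mathcal A_\omega}F(b,b',r),$$

which does not depend on $y,y'$. Sum over $r$, and use Lemma A.1 and $|\mathcal A_\omega|^2\le e^{CK}$. □

Divide $(-B,B]$ into $m$ half-open intervals of length $\delta$. A *cell* is a nonempty intersection of some $\Delta_r$ with a product of these intervals. Cells are convex, have positive volume, and have diameter at most $\delta\sqrt n$. Given $r$, a cell is determined by the number of coordinates in each interval. So $\Delta_r$ contains at most $(n+1)^m$ cells.

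**Lemma A.3.** *For every cell $A$ and every $\theta$, there is $y_{\theta,A}\in A$ with $P_\theta(A)\le e^{2K}\Lambda_\theta(y_{\theta,A})$.*

*Proof.* Let $Y\sim P_\theta(\cdot\mid A)$ and $y=\mathbb EY\in A$. With $\operatorname{Ent}$ denoting differential entropy,

$$\log P_\theta(A)=\mathbb E\log p_\theta(Y)+\operatorname{Ent}(Y).$$

By Taylor's theorem, the first term is at most $\log p_\theta(y)+n\kappa\delta^2/2$. On $\Delta_r$ the map $Y\mapsto(h_i(Y))_{i\le n}$ is affine and preserves volume. Entropy is subadditive, and a positive variable with mean $h$ has entropy at most $1+\log h$. Hence $\operatorname{Ent}(Y)\le n+\sum_i\log h_i(y)$. Conclude by (A.1). □

*Proof of Theorem 4.1.* The last step follows the minimum complexity argument of Barron & Cover (1991). Write $\theta=\theta_j$, and choose $\theta^*\in\Theta$ with $\ell(\theta^*)+D(\theta,\theta^*)\le H$. When $Z_j$ lies in a cell $A\subset\Delta_r$, define

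$$T_1=\sum_{\theta'\in\Theta}e^{-\ell(\theta')}\sup_{y'\in\Delta_r}\sqrt{\frac{\Lambda_{\theta'}(y')}{P_\theta(A)}}\,\exp\Big(\tfrac1{32}|\Psi_\theta(y_{\theta,A})-\Psi_{\theta'}(y')|^2\Big),\qquad T_2=\frac{P_\theta(A)}{P_{\theta^*}(A)}.$$

Otherwise set $T_1=T_2=0$.

To bound $\mathbb ET_1$, sum over cells and replace $P_\theta(A)^{1/2}$ by $e^K\Lambda_\theta(y_{\theta,A})^{1/2}$, using Lemma A.3. Lemma A.2 and the count of cells then give $\mathbb ET_1\le e^{CK}$. By Cauchy–Schwarz on each cell,

$$\mathbb ET_2=\sum_A\frac{P_\theta(A)^2}{P_{\theta^*}(A)}\le e^{D(\theta,\theta^*)}.$$

Thus, with probability at least $1-2e^{-u}$, both $T_1\le e^{CK+u}$ and $T_2\le e^{D(\theta,\theta^*)+u}$.

Suppose that these bounds hold and that $\max_t|Z_{tj}|<B$. Almost surely $Z_j$ lies in a cell $A$, and $A\subset\Delta_{R_j}$ because $f_j$ preserves ranks. The pair $(\theta^*,y_{\theta^*,A})$ is feasible in (3.1), so Lemma A.3 gives

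$$e^{-2\ell(\widehat\theta_j)}\Lambda_{\widehat\theta_j}(\widehat y_j)\ge e^{-2\ell(\theta^*)-2K}P_{\theta^*}(A).$$

Keeping only $(\theta',y')=(\widehat\theta_j,\widehat y_j)$ in $T_1$, we obtain

$$\tfrac1{32}|\Psi_\theta(y_{\theta,A})-\widehat W_j|^2\le\log T_1+\tfrac12\log T_2+\ell(\theta^*)+K\le C(H+K+u).$$

Finally, $Z_j$ and $y_{\theta,A}$ lie in the same cell, so $|\Psi_\theta(y_{\theta,A})-W_j|^2\le n\kappa\delta^2\le4K$. □

## Appendix B. Proof of Theorem 4.4

*Case 1: $H_0/n\le20\sqrt{\log d/n}$.* Take the list consisting of the identity filter. The Kullback–Leibler divergence of the $k$-th hypothesis from the first is $-\frac n2\log(1-\rho^2)\le400c^2\log d$. For small $c$, the claim follows from Fano's inequality if $d\ge4$, and from Pinsker's inequality if $d\le3$.

*Case 2: $H_0/n>20\sqrt{\log d/n}$.* Now $H_0\ge20$ and $\rho=cH_0/n$. We show that $k=1$ and $k=2$ cannot be distinguished. Under both, columns $3,\dots,d$ are independent of the first two. We give them a fixed filter from the list and ignore them. Let $\Sigma$ be the leading $2\times2$ block of $\Sigma^{(k)}$. The list is a random code, as in the soft covering argument of Wyner (1975).

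Put $\epsilon=H_0/(800n)$ and $N=\lfloor e^{H_0}\rfloor$. Draw independent $n\times2$ matrices $V_1,\dots,V_N$ with independent $N(0,\epsilon)$ entries, and let $\Gamma_V=(I+VV^T)/2$. Suppose both columns use the filter of $\Gamma_V$. Then $\sqrt2(Z_1,Z_2)$ has the law of $G+VM$, where $G$ is $n\times2$, $M$ is $2\times2$, and all their rows are independent $N(0,\Sigma)$.

Let $q_{V,M}$ be the density of $G+VM$ given $V$ and $M$, and let $\bar q_M=\mathbb E_Vq_{V,M}$. Under $\bar q_M$ the rows are independent $N(0,\Sigma+\epsilon M^TM)$. In one dimension, if $v\sim N(0,s)$ and $\varphi_{1+s}$ is the $N(0,1+s)$ density, then $\mathbb E_v\int\varphi(x-v)^2/\varphi_{1+s}(x)\,dx=1+s$. Whitening and diagonalizing therefore give

$$\mathbb E_V\int\frac{q_{V,M}^2}{\bar q_M}=\det(I+\epsilon\Sigma^{-1}M^TM)^n\le\exp\big(n\epsilon\operatorname{tr}(M\Sigma^{-1}M^T)\big).$$

The trace has mean 4, so it is at most 400 with probability at least $0.99$. For such $M$, independence of the $V_i$ bounds the expected $\chi^2$ divergence of $N^{-1}\sum_iq_{V_i,M}$ from $\bar q_M$ by $e^{H_0/2}/N$. The expected total variation distance is then at most $e^{-H_0/4}<0.01$.

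Replace by zero any $V_i$ that has a row of norm greater than 1. Each $V_i$ is replaced with probability at most $ne^{-1/(2\epsilon)}\le n^{-399}<0.01$. Every $\Gamma_{V_i}$ now has diagonal entries at most 1 and inverse of norm at most 2.

Let $P_k$ be the law of $\sqrt2(Z_1,Z_2)$ under hypothesis $k$ with a uniformly chosen $V_i$. Let $\bar P_k$ have density $\mathbb E_M\bar q_M$. We have shown that $\mathbb E\operatorname{TV}(P_k,\bar P_k)\le0.03$ for $k=1,2$. Fix a list for which the two distances sum to at most $0.06$.

It remains to compare $\bar P_1$ and $\bar P_2$. The density $\bar q_M$ is determined by $\Sigma+\epsilon M^TM=I+\epsilon Y$, where

$$Y=M^TM+800c\begin{pmatrix}0&1\\1&0\end{pmatrix}\mathbf 1\{k=2\}.$$

For $k=1$, $Y$ is a standard $2\times2$ Wishart matrix with two degrees of freedom, which has a density on the symmetric matrices. Translation is continuous in $L^1$, and the two laws of $M$ differ by $O(\rho)=O(c)$ in total variation. So the two laws of $Y$, and hence $\bar P_1$ and $\bar P_2$, are within $0.1$ for a small absolute $c$. Thus $\operatorname{TV}(P_1,P_2)\le0.16$, and every test errs with probability at least $0.42$ under one of the two hypotheses. □
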